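\documentclass[sigconf,nonacm]{acmart}

\usepackage[linesnumbered,noend,boxruled,noline]{algorithm2e}

\newtheorem{problem}{Problem}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\users}{\mathcal{U}}
\newcommand{\sols}{\mathcal{S}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Maxmin-Fair Distributions: Exact Fairness without the Ellipsoid Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Garc\'ia-Soriano and Bonchi proved that a maxmin-fair distribution over the solutions of any search problem can be computed exactly in polynomial time, given an oracle that maximizes weighted sums of individual satisfactions. Their proof, like a later one, dualizes a sequence of exponential-size linear programs and solves each by the ellipsoid method. We give a short elementary proof, consisting of one perceptron loop and one rounding step. It uses neither duality nor a linear programming solver. The only algorithmic result it cites is that Gaussian elimination takes polynomial time.
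\end{abstract}

\maketitle \sloppy

\section{Introduction}
\label{sec:intro}

Any single ranking of job applicants, or matching of patients to donors, favours some people over others with an equally good claim. A lottery over the valid solutions can spread this burden. The \emph{maxmin-fair}, or \emph{leximin}, lottery makes the lowest expected satisfaction as high as possible, then the second lowest, and so on~\cite{gb20}.

Although there may be exponentially many solutions, Garc\'ia-Soriano and Bonchi~\cite[Theorem~4.1]{gb21} showed that this lottery can be found in polynomial time whenever weighted sums of satisfactions can be maximized. Their proof fixes the satisfaction levels in stages. Each stage solves the dual of a linear program by the ellipsoid method and uses complementary slackness to decide whose level is now known, with a second program for degenerate stages. A further argument extracts the lottery from the ellipsoid run. Underneath lies the theory of exact linear programming with a separation oracle~\cite{gls}, including rounded ellipsoid updates and Diophantine approximation.

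In this paper we prove the same theorem \emph{from basic linear algebra, with no stages and no dual}.

\spara{A single objective.}
Following an idea of Kohlberg~\cite{kohlberg}, we sort the expected satisfactions as $x_{(1)}\le\dots\le x_{(n)}$ and score them by
\begin{equation}\label{eq:phi}
\phi(x)=M^{n}x_{(1)}+M^{n-1}x_{(2)}+\dots+M x_{(n)} .
\end{equation}

\begin{example}\label{ex:1}
Take two individuals and two solutions, with satisfactions $(\frac12,\frac12)$ and $(\frac12-\delta,1)$, where $\delta>0$. The fair lottery always picks the first solution. Moving probability $p$ to the second changes $\phi$ by $pM(\frac12-M\delta)$. So $\phi$ singles out the fair lottery exactly when $M>1/(2\delta)$.
\end{example}

In general, an $M$ with polynomially many bits suffices, and any lottery within $2$ of the best score can be rounded to an exactly fair one. But $M$ may have to be exponentially large, as the example shows, so we must maximize $\phi$ with exponentially small relative error.

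\spara{High accuracy from a perceptron.}
Think of the weights given to the oracle as prices. The solution it returns is worth at least as much as any lottery, and this budget buys a simple \emph{target} vector of nearly optimal score. If some mixture of the solutions is close to the same mixture of their targets, then it too has a nearly optimal score, because $\phi$ is concave. We find such a mixture with a second-order perceptron. The probabilities are read off the last linear system that the perceptron solves.

\spara{Contributions and roadmap.}
After discussing earlier work (Section~\ref{sec:related}) and stating the problem (Section~\ref{sec:problem}), we present:
\begin{itemize}
\item A self-contained proof of the theorem of~\cite{gb21} in its full generality: satisfactions are rationals of either sign, the oracle accepts only non-negative weights, and the output is exact. All bit sizes are accounted for (Section~\ref{sec:proof}).
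\item For completeness, a short derivation of its application to ranking under group-fairness constraints (Section~\ref{sec:ranking}).
\end{itemize}

\section{Related work}
\label{sec:related}

The framework comes from~\cite{gb20}, and both Theorem~\ref{thm:main} and Corollary~\ref{cor:ranking} are due to~\cite{gb21}. The closest later work is by Hartman et al.~\cite{hartman}, who build on Kawase and Sumita~\cite{kawase}. They reduce leximin lotteries to weighted optimization for non-negative utilities, again by solving a sequence of programs through their duals with the ellipsoid method. Their reduction also handles approximate oracles, which we do not consider. Chang et al.~\cite{chang} use the ellipsoid method to approximate concave fairness objectives in kidney exchange.

Steeply decreasing weights on a sorted vector were used by Kohlberg~\cite{kohlberg} and by Puerto and Perea~\cite{puerto} for the nucleolus, and by Yager~\cite{yager} for the leximin order. Lemma~\ref{lem:round} is this idea with explicit bounds, combined with the textbook walk to a vertex. The level-set decomposition in Lemma~\ref{lem:target} is the one behind the Lov\'asz extension~\cite{lovasz}. Pairing oracle answers with auxiliary points and averaging both is a standard form of variable splitting; Halbey et al.~\cite{halbey} review it and give an ellipsoid-based version.

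Statements like Lemma~\ref{lem:balance} are known from cutting-plane methods~\cite{nor,hazan}, and rescaled perceptron and von Neumann algorithms are established alternatives to the ellipsoid method~\cite{dunagan,dvz,hoberg}. Our loop is the second-order perceptron of Cesa-Bianchi et al.~\cite{ccg}, which Sakaue~\cite{sakaue} has applied with linear optimization oracles. We normalize each vector in the current metric and track a determinant, as in~\cite{dvz}; Cai et al.~\cite{cai} also use self-normalized rank-one updates. What we add is a short analysis of this loop, in which identity~\eqref{eq:identity} supplies the probabilities, and the resulting direct route to exact maxmin-fairness.

\section{Maxmin-Fair Distributions}
\label{sec:problem}

An instance of a search problem implicitly defines a finite non-empty set $\sols$ of solutions. Each individual $u\in\users=[n]$ derives satisfaction $A(S,u)$ from $S\in\sols$. As in the running-time analysis of~\cite{gb21}, these are rationals whose numerators and denominators have at most $b$ bits, for a given $b$. Let $a_S=(A(S,u))_{u\in\users}$. For a distribution $D$ over $\sols$ with probabilities $p_S$, let $a_D=\sum_S p_Sa_S$, and write $D[u]$ for its $u$-th entry. For a vector $x$, let $x^\uparrow=(x_{(1)},\dots,x_{(n)})$ list its entries in increasing order.

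A distribution $F$ is \emph{maxmin-fair} if, for every distribution $D$ and every $u\in\users$,
\begin{equation}\label{eq:fair}
D[u]>F[u]\ \Longrightarrow\ D[v]<F[v]\le F[u]\ \text{ for some } v\in\users .
\end{equation}
Any $F$ that maximizes $a_F^\uparrow$ lexicographically is maxmin-fair~\cite{gb20}. Indeed, suppose that $D$ and $u$ violate~\eqref{eq:fair}, and let $L=\{v: F[v]\le F[u]\}$. Under $(1-\delta)F+\delta D$ with small $\delta>0$, the members of $L$ are still the worst off, none of them has lost, and $u$ has gained. So the sorted vector has increased lexicographically.

\begin{problem}\label{prob:main}
Given an instance, list the solutions in the support of a maxmin-fair distribution, together with their probabilities.
\end{problem}

One draw from this list gives the randomized algorithm asked for in~\cite{gb21}.

\section{Algorithm}
\label{sec:algorithm}

We access $\sols$ only through the following oracle.

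\begin{definition}
Given $w\in\Q^n$ with $w\ge0$, a \emph{weighted optimization oracle} returns a solution $S\in\sols$ maximizing $w\cdot a_S$, along with $a_S$.
\end{definition}

\begin{theorem}\label{thm:main}
With a weighted optimization oracle, Problem~\ref{prob:main} can be solved exactly in time polynomial in $n$ and $b$. The distribution found is supported on at most $n$ solutions.
\end{theorem}

In the ranking problem of~\cite{gb21}, $\users$ is partitioned into groups $C_k$. A solution is a bijection $r:\users\to[n]$ that, for all $i$ and $k$, places between $l_i^k$ and $u_i^k$ members of $C_k$ in the first $i$ positions. The satisfaction of $u$ is $f(r(u))-g(u)$, where $f$ is decreasing.

\begin{corollary}\label{cor:ranking}
A maxmin-fair distribution over the rankings that meet these group-fairness constraints can be computed in polynomial time.
\end{corollary}

The proof of the theorem uses Cramer's rule, the Cauchy--Schwarz inequality, the polynomial running time of Gaussian elimination over $\Q$~\cite{edmonds}, and the rank-one update formulas for a positive definite matrix $G$:
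\begin{equation}\label{eq:rankone}
\begin{aligned}
\det(G+cc^\top)&=(1+c^\top G^{-1}c)\det G,\\
(G+cc^\top)^{-1}&=G^{-1}-\frac{G^{-1}cc^\top G^{-1}}{1+c^\top G^{-1}c}.
\end{aligned}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Replacing $A$ by $(A+2^b)/2^{b+1}$ changes neither the fair distributions nor the solutions the oracle may return. After replacing $b$ by $2b+1$, we may thus assume that every $A(S,u)$ lies in $[0,1]$ and has denominator at most $2^b$. Define $\phi$ by~\eqref{eq:phi} with
\[
\Delta=n!\,2^{bn^2},\qquad M=(n+3)\Delta^2 ,
\]
and put $H=M+\dots+M^n$ and $\phi^*=\max_D\phi(a_D)\in[0,H]$. The value $\phi(x)$ is the minimum of $\sum_i M^{n+1-i}x_{\pi(i)}$ over all permutations $\pi$. Hence $\phi$ is concave and non-decreasing, and $|\phi(x)-\phi(y)|\le H\|x-y\|$ in the Euclidean norm.

We first show that a nearly optimal score is enough.

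\begin{lemma}[Rounding]\label{lem:round}
Given an explicit rational distribution $D$ with $\phi(a_D)\ge\phi^*-2$, we can find in polynomial time a maxmin-fair distribution supported on at most $n$ solutions.
\end{lemma}

\begin{proof}
For each permutation $\pi$, the distributions $P$ with $P[\pi(1)]\le\dots\le P[\pi(n)]$ form a polytope on which $a_P^\uparrow$ and $\phi(a_P)$ are linear. Call these polytopes \emph{cells} and their vertices \emph{corners}.

The non-zero probabilities of a corner $P$ are the unique solution of $\sum_S p_S=1$ and some of the $n-1$ equations $P[\pi(i)]=P[\pi(i+1)]$. So there are at most $n$ of them. Let $Q_S\le2^{bn}$ be a common denominator of $a_S$. In the unknowns $p_S/Q_S$, the equations have integer coefficients of absolute value at most $2^{bn}$. By Cramer's rule these unknowns have a common denominator of at most $\Delta$, and so do their integer combinations $P[u]$.

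A lexicographic maximum of linear functions over a polytope is attained at a vertex. Hence some corner $F$ maximizes $a_F^\uparrow$ lexicographically over all distributions. If $P$ is a corner and $a_P^\uparrow$ first differs from $a_F^\uparrow$ in position $k$, then it is smaller there by at least $\Delta^{-2}$, and
\[
\phi(a_F)-\phi(a_P)\ \ge\ M^{n+1-k}\Delta^{-2}-nM^{n-k}\ \ge\ 3 .
\]
So every corner of score at least $\phi^*-2$ has the same sorted vector as $F$, and is maxmin-fair.

It remains to walk from $D$ to a corner without lowering the score. Take a cell containing $D$ and fix the probabilities outside the support of $D$ at zero. This gives a face with an explicit list of constraints, which we scale to integers. While the current point $p$ is not a vertex, find by Gaussian elimination an integer direction $d\ne0$ that preserves all tight constraints. Choose its sign so that $\phi$ does not decrease, and move until one more constraint $h\cdot p\ge0$ becomes tight. There is at most one move per constraint. The new point is $p-\frac{h\cdot p}{h\cdot d}\,d$, so a move multiplies the common denominator by $|h\cdot d|$. This factor has polynomially many bits, since $h$ and $d$ are computed from the constraint coefficients alone.
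\end{proof}

Next we pair each oracle answer with a target.

\begin{lemma}[Targets]\label{lem:target}
Given any $w\in\Q^n$, we can find in polynomial time, with one oracle call, a solution $S$ and a vector $y\in[0,H]^n$ with denominators at most $H$ such that
\[
w\cdot y\le w\cdot a_S\qquad\text{and}\qquad\phi(y)\ge\phi^*-1 .
\]
\end{lemma}

\begin{proof}
Suppose first that $w\ge0$, and let $S$ be the oracle's answer. For a non-empty $E\subseteq\users$ with indicator vector $\one_E$, put $e_E=\one_E/\phi(\one_E)$. Since $\phi(\one_E)=M+\dots+M^{|E|}$ depends only on $|E|$, we can find an $E$ minimizing $w\cdot e_E$ by trying the $k$ individuals of least weight, for each $k$. Let $\lambda$ be the largest integer in $[0,H]$ with $\lambda\,w\cdot e_E\le w\cdot a_S$. Take $y=\lambda e_E$, so that $\phi(y)=\lambda$.

Let $x=a_D$ attain $\phi^*$, let $E_i$ consist of its $n+1-i$ best-off individuals, and set $x_{(0)}=0$. Then $x=\sum_i\theta_ie_{E_i}$, where the coefficients $\theta_i=(x_{(i)}-x_{(i-1)})\,\phi(\one_{E_i})$ are non-negative and sum to $\phi(x)=\phi^*$. By the choice of $E$ and of $S$,
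\[
\phi^*\,w\cdot e_E\ \le\ w\cdot x\ \le\ w\cdot a_S ,
\]
and therefore $\lambda\ge\lfloor\phi^*\rfloor$.

For general $w$, do the above with the negative weights replaced by zero, and then raise $y_u$ to $H$ wherever $w_u<0$. This does not lower $\phi(y)$, and those coordinates add only non-positive terms to $w\cdot(y-a_S)$.
\end{proof}

The last lemma takes the place of the ellipsoid method.

\begin{lemma}[Balancing]\label{lem:balance}
Let $B\ge2$ be an integer. Suppose that a procedure answers each $w\in\Q^n$ with some $v\in\Q^n$ such that $w\cdot v\le0$, and that the numerators and denominators in $v$ are at most $B$ in absolute value. Then we can find a convex combination of its answers with norm at most $1/B$, in time polynomial in $n$ and $\log B$.
\end{lemma}

\begin{algorithm}[t]
\small
\DontPrintSemicolon
\caption{Normalized second-order perceptron}\label{alg:balance}
\SetKwInOut{Input}{input}
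\SetKwInOut{Output}{output}
\Input{The procedure of Lemma~\ref{lem:balance}; an integer $K$}
\Output{Probabilities $p_t$ for the answers $v_t$}
$G\gets I$; \ $z\gets0$; \ $w\gets0$\;
\For{$t=1,\dots,K^2$}{
  $v_t\gets$ the answer to $w$\;
  $c_t\gets m_tv_t$, where $m_t\in\{2^j: j\in\mathbb Z\}$ is such that $\frac1{8K}<c_t^\top G^{-1}c_t\le\frac1{2K}$\;
  $G\gets G+c_tc_t^\top$; \ $z\gets z+c_t$; \ $w\gets G^{-1}z$\;
}
\Return $p_t$ proportional to $\mu_t=(1-w\cdot c_t)\,m_t$, using the final $w$\;
\end{algorithm}

\begin{proof}
Choose an integer $K=\Theta(n\log(nB))$ such that
\begin{equation}\label{eq:K}
2^{K/8}>(1+4nK^4B^4)^n ,
\end{equation}
and run Algorithm~\ref{alg:balance}. If some answer is zero we are done, so assume that none is; then each $m_t$ exists.

Write $q(x)=x^\top G^{-1}x$ for the current $G$. By~\eqref{eq:rankone}, updating $G$ never increases $q(x)$. Just before the $t$-th update,
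\[
q(z+c_t)=q(z)+2\,w\cdot c_t+q(c_t)\le q(z)+\tfrac1{2K}.
\]
So at the end $q(z)\le K/2$, and $q(c_t)\le 1/(2K)$ for all $t$. By Cauchy--Schwarz and $G\succeq I$, the final $w=G^{-1}z$ satisfies
\[
|w\cdot c_t|\le\sqrt{q(z)\,q(c_t)}\le\tfrac12,
\qquad
\|w\|\le\sqrt{w^\top Gw}=\sqrt{q(z)}\le K .
\]
In particular $\mu_t\ge m_t/2>0$. Now $G=I+\sum_tc_tc_t^\top$ and $z=\sum_tc_t$, so the equation $Gw=z$ says precisely that
\begin{equation}\label{eq:identity}
\sum_t\mu_tv_t=\sum_t(1-w\cdot c_t)\,c_t=w .
\end{equation}

To see that $\sum_t\mu_t$ is large, use~\eqref{eq:rankone} again:
\[
2^{K/8}\le\left(1+\tfrac1{8K}\right)^{K^2}\le\det G\le\left(1+\tfrac1{2K}\right)^{K^2}\le2^K .
\]
If every $m_t$ were at most $2KB$, each eigenvalue of $G$ would be at most $1+\sum_t\|c_t\|^2\le1+4nK^4B^4$, contradicting~\eqref{eq:K}. Hence $\sum_t\mu_t\ge KB$, and dividing~\eqref{eq:identity} by this sum gives $\|\sum_tp_tv_t\|\le1/B$.

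Finally, $G\succeq I$ and $\det G\le2^K$ hold throughout, so the eigenvalues of $G$ stay in $[1,2^K]$. Thus $2^{-K}B^{-2}\le q(v_t)\le nB^2$, and $m_t=2^j$ with $|j|=O(K)$. The entries of $G$ and $z$ are therefore sums of $O(K^2)$ rationals of $O(K)$ bits each, and Gaussian elimination computes every $w$ exactly in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:balance} with $B=2^bH^2$, answering each $w$ with $v=y-a_S$ from Lemma~\ref{lem:target}. As $\log B=O(bn^3)$, this takes polynomial time. We obtain solutions $S_t$, targets $y_t$ and probabilities $p_t$. Let $D$ pick $S_t$ with probability $p_t$, and let $\bar y=\sum_tp_ty_t$. Then $\|\bar y-a_D\|\le1/B\le1/H$, so by concavity
\[
\phi(a_D)\ \ge\ \phi(\bar y)-1\ \ge\ \sum_tp_t\,\phi(y_t)-1\ \ge\ \phi^*-2 .
\]
Lemma~\ref{lem:round} turns $D$ into the required distribution.
\end{proof}

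\subsection{Proof of Corollary~\ref{cor:ranking}}
\label{sec:ranking}

In~\cite{gb21} the oracle comes from an algorithm of Celis et al.~\cite{celis}. It can also be obtained by giving each individual a window of allowed positions, a device used for fair ranking by Wei et al.~\cite{wei}.

\begin{proof}
Given $w\ge0$, we must maximize $\sum_uw_uf(r(u))$ over valid rankings $r$. List each group by decreasing weight. Permuting a group within its own positions preserves validity, and $f$ is decreasing, so some optimal ranking places every group in list order. In that ranking the $j$-th member $v$ of $C_k$ satisfies, for all $i$,
\[
r(v)\le i\ \text{ if } j\le l_i^k,\qquad r(v)>i\ \text{ if } j>u_i^k .
\]
Conversely, every ranking that satisfies these conditions is valid (note that $l_i^k\le|C_k|$, as $\sols\ne\emptyset$). The conditions only forbid certain pairs of an individual and a position. So the oracle is a maximum-weight perfect matching problem in a bipartite graph, which is solvable in polynomial time~\cite{kuhn}. Now apply Theorem~\ref{thm:main}.
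\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Exact maxmin-fair distributions can be obtained from a weighted optimization oracle by elementary linear algebra. One score replaces the sequence of linear programs, a short loop replaces the ellipsoid method, and identity~\eqref{eq:identity} replaces duality and the recovery of a primal solution. The gain is in simplicity, and we claim none in speed: our unoptimized parameters give $O(b^2n^8)$ oracle calls. It would be interesting to know whether an equally direct argument covers the approximate oracles of~\cite{hartman}.

\end{document}
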